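\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{{}^{C}\!D_t^{\alpha}}
\allowdisplaybreaks

\title{2-Smoothness and the Approximate Controllability of Fractional Hemivariational Inequalities in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the geometric condition on the state space $X$ under which a Caputo hemivariational inequality of order $0<\alpha<1$ inherits approximate controllability from its linear part. The semigroup is compact, and the Clarke subdifferential is bounded independently of the state and acts through an operator $H:X^*\to X$. A solution must satisfy the inequality itself at almost every time, whereas earlier results concern mild solutions of an associated inclusion. We prove that if $X$ is separable and $2$-smooth, then every mild solution solves the inequality, whatever the generator, and the inequality is approximately controllable. Conversely, a Banach space $E$ is $2$-smooth if this controllability theorem holds in every separable closed subspace of $L^2(0,1;E)$. In a super-reflexive function space on $(0,1)$ that carries a compact semigroup, the theorem holds if and only if the space is $2$-smooth. For $L^p$ with $1<p<\infty$, this means $p\ge2$. In our counterexamples the potential is $C^1$ and independent of time, the final states of mild solutions are dense, and all solutions of the inequality stay in one hyperplane.
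\end{abstract}

\section{Introduction}

Hemivariational inequalities go back to Panagiotopoulos \cite{Pan}. They express nonsmooth and nonmonotone constitutive laws through the generalized gradient of Clarke \cite{Cl}. In media with memory, such laws are combined with a time derivative of fractional order. This leads to the control problem
\begin{equation}\label{HV}
\begin{cases}
\langle -\D q(t)+Aq(t)+Bu(t),v^*\rangle+F^0(t,q(t);H^*v^*)\ge0 & \forall v^*\in X^*,\ t\in I=[0,a],\\
q(0)=x_0 .
\end{cases}
\end{equation}
Here $0<\alpha<1$, and $A$ generates a strongly continuous semigroup on a separable real Banach space $X$. The control takes values in a separable Hilbert space $U$, and $B\in\cL(U,X)$, $H\in\cL(X^*,X)$. The symbol $F^0$ denotes the Clarke directional derivative of the potential $F(t,\cdot)$.

For first order problems in Hilbert spaces, approximate controllability was established in \cite{LL,LLM}, and the Caputo case followed in \cite{LLL}. Kumbhakar, Deeksha and Pandey \cite{KDP} formulated \eqref{HV} in Banach spaces and treated super-reflexive $X$ for $\frac12<\alpha<1$. Recently Jindal, Arora and Mohan \cite{JAM} treated neutral problems in spaces with uniformly convex dual. These works replace the inequality by an inclusion, which in our case is
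\begin{equation}\label{INC}
\D q(t)\in Aq(t)+H\partial F(t,q(t))+Bu(t),\qquad q(0)=x_0,
\end{equation}
and they steer its \emph{mild} solutions. The return from \eqref{INC} to \eqref{HV} is a computation that requires $Aq(t)$ and $\D q(t)$ to exist. A mild solution need not have this regularity, because selections of $\partial F$ are in general only measurable in time.

The purpose of this paper is to find the Banach spaces in which the inequality \eqref{HV} itself is approximately controllable. We say that $X$ has \emph{property} (AC) if this is the case for all data that satisfy the hypotheses of \cite{KDP}, recalled in Section 2.3. The answer involves $2$-smooth spaces, that is, spaces with an equivalent norm whose modulus of smoothness is $O(t^2)$. Our results go beyond the earlier ones in the following directions.
\begin{itemize}
\item[(i)] Every separable $2$-smooth space has (AC), for every $0<\alpha<1$. In such a space the mild solutions of \eqref{INC} are exactly the solutions of \eqref{HV} (Theorem \ref{POS}).
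\item[(ii)] The condition cannot be weakened. A Banach space $E$ is $2$-smooth if and only if every separable closed subspace of $L^2(0,1;E)$ has (AC) (Theorem \ref{MAIN}). Neither super-reflexivity nor Rademacher type $2$ is sufficient.
\item[(iii)] Let $X$ be separable and carry a compact semigroup. If $X$ is a super-reflexive function space on $(0,1)$, or is of the form $L^2(0,1;E)$, then $X$ has (AC) if and only if it is $2$-smooth. In particular, the theorem of \cite{KDP} on mild solutions does not pass to \eqref{HV} in $L^p$ for $1<p<2$.
\item[(iv)] For mild solutions, geometry plays no role. They can be steered in every separable Banach space and for every $0<\alpha<1$ (Proposition \ref{MILD}).
\end{itemize}

The closest earlier work concerns maximal regularity. For analytic semigroups it always holds in Hilbert spaces \cite{dS}. Kalton and Lancien \cite{KL} proved that this fails in every other space with an unconditional basis. In UMD spaces, maximal regularity is governed by $R$-boundedness of the resolvent; see \cite{We}, and \cite{Ba,Za} for fractional equations. For general Banach spaces see \cite{FGY}, and for further necessary conditions see \cite{LNVW}. Forcing terms that pass through a fixed operator are studied, for the supremum norm, in \cite{PS}. The special feature of \eqref{HV} is that the forcing comes from $X^*$ and from a Hilbert space. This is why a one-sided condition on $X$ replaces every regularity assumption on $A$.

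The paper is organized as follows.
\begin{itemize}
\item[(1)] Section 2 contains the preliminaries and the hypotheses.
\item[(2)] Section 3 contains the main results and their proofs.
\item[(3)] Section 4 applies them to concrete spaces and to a transport problem.
\item[(4)] Section 5 is an Appendix on the geometry of Banach spaces.
\end{itemize}

\section{Preliminaries}

We fix $0<\alpha<1$, $a>0$ and $r\in(1/\alpha,\infty)$, and write $r'$ for the conjugate exponent. Controls belong to $L^r(I,U)$. If $\alpha>\frac12$, any choice $r\le2$ admits all the $L^2$ controls of \cite{KDP}. Convolutions of functions on $I$ are taken over $[0,t]$.

\subsection{Fractional calculus and solution operators}

Let $J^\beta g=\frac{t^{\beta-1}}{\Gamma(\beta)}*g$. For $q\in C(I,X)$ such that $J^{1-\alpha}(q-q(0))\in W^{1,1}(I,X)$, the Caputo derivative is $\D q=\frac{d}{dt}J^{1-\alpha}(q-q(0))$.

Let $A$ generate a strongly continuous semigroup $T$. We denote by $S$ and $P$ the operator families with Laplace transforms
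\[
\widehat S(z)=z^{\alpha-1}(z^\alpha-A)^{-1},\qquad \widehat P(z)=(z^\alpha-A)^{-1}.
\]
In the notation of \cite{KDP,ZJ}, $S(t)=S_\alpha(t)$ and $P(t)=t^{\alpha-1}T_\alpha(t)$. The family $S$ is strongly continuous at $0$, with $S(0)=\Id$.

\begin{lemma}\label{SP}
The maps $S,P:(0,\infty)\to\cL(X)$ are real analytic. The operators $S(t)$ and $P(t)$ map into $D(A)$ and commute with $A$. On bounded intervals,
\begin{equation}\label{bounds}
\|S^{(j)}(t)\|\le C_jt^{-j},\qquad \norm{P(t)}\le Ct^{\alpha-1},\qquad \norm{AS(t)}\le Ct^{-\alpha}.
\end{equation}
Moreover, $AP(t)=S'(t)$ for $t>0$, and
\begin{equation}\label{ident}
\begin{gathered}
J^{1-\alpha}P=S,\qquad J^\alpha S=1*P,\\
A(1*P)=S-\Id=J^\alpha AS,\qquad J^{1-\alpha}(S-\Id)=1*AS .
\end{gathered}
\end{equation}
If $A$ has compact resolvent, then $S(t)$, $S'(t)$ and $P(t)$ are compact for $t>0$.
\end{lemma}

\begin{proof}
This is standard \cite{Ba,Pr}. Fix $\frac\pi2<\varphi<\min\{\pi,\frac{\pi}{2\alpha}\}$. The Hille--Yosida estimate gives $\|(z^\alpha-A)^{-1}\|\le C|z|^{-\alpha}$ for large $|z|$ with $|\arg z|\le\varphi$. Inversion of the Laplace transform along the boundary of this region gives analyticity, the bounds and compactness. The identities follow by comparing transforms.
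\end{proof}

For the scalar generator $A=-\mu<0$ we write $P=p_\mu/\mu$. Then $p_\mu(t)=\mu^{1/\alpha}p_1(\mu^{1/\alpha}t)$ is a probability density on $(0,\infty)$, and $p_\mu(t)/\mu\le t^{\alpha-1}/\Gamma(\alpha)$.

\subsection{Nonsmooth analysis}

For a locally Lipschitz function $F:X\to\R$, put
\[
F^0(x;v)=\limsup_{\xi\to x,\ s\downarrow0}\frac{F(\xi+sv)-F(\xi)}{s},\qquad
\partial F(x)=\{f\in X^*:\langle f,v\rangle\le F^0(x;v)\ \ \forall v\in X\}.
\]
The function $F^0$ is sublinear in $v$ and upper semicontinuous in $x$. If $F\in C^1$, then $\partial F=\{F'\}$. A uniform bound on $\partial F$ is a Lipschitz constant for $F$. These facts are in \cite[Chapter 2]{Cl}.

\subsection{Hypotheses}

\begin{itemize}
\item[(T)] $A$ generates a strongly continuous semigroup that is compact for $t>0$.
\item[(U)] The states $\int_0^aP(a-s)Bu(s)\,ds$, $u\in L^r(I,U)$, are dense in $X$.
\item[(H)] $H^*X^*\subset X$.
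\item[(F1)] $F(\cdot,x)$ is measurable for every $x\in X$.
\item[(F2)] $F(t,\cdot)$ is locally Lipschitz for a.e.\ $t\in I$.
\item[(F3)] There is $\eta\in L^r(I)$ such that $\norm f\le\eta(t)$ for a.e.\ $t$, all $x\in X$ and all $f\in\partial F(t,x)$.
\end{itemize}
Hypothesis (H) is needed for \eqref{HV} to make sense, and it is automatic in reflexive spaces. Our positive results use only the following consequence of (T).
\begin{itemize}
\item[(T$'$)] $A$ generates a strongly continuous semigroup and has compact resolvent.
\end{itemize}
We say that $X$ \emph{carries a compact semigroup} if some operator on $X$ satisfies (T).

\section{Main Result}

We first fix the two notions of solution. The dual of $L^{r'}(I,X)$ consists of the weak$^*$ measurable functions $f:I\to X^*$ with $\norm{f(\cdot)}\in L^r(I)$. For $q\in C(I,X)$, let $S_F(q)$ be the set of such $f$ with $f(t)\in\partial F(t,q(t))$ a.e. By (H) and the Pettis theorem, $Hf\in L^r(I,X)$.

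\begin{definition}
Let $u\in L^r(I,U)$ and $q\in C(I,X)$.
\begin{itemize}
\item[(a)] $q$ is a \emph{mild solution} of \eqref{INC} if $q=S(\cdot)x_0+P*(Hf+Bu)$ for some $f\in S_F(q)$.
\item[(b)] $q$ is a \emph{solution} of \eqref{HV} if $q(0)=x_0$, if $J^{1-\alpha}(q-x_0)\in W^{1,1}(I,X)$, and if for a.e.\ $t$ we have $q(t)\in D(A)$ and the inequality holds for all $v^*\in X^*$.
\end{itemize}
Problem \eqref{HV} is \emph{approximately controllable} if, for every $x_0\in X$, the final states $q(a)$ of its solutions are dense in $X$ as $u$ varies. A separable space $X$ has \emph{property} (AC) if \eqref{HV} is approximately controllable whenever (T), (U), (H) and (F1)--(F3) hold.
\end{definition}

\begin{theorem}\label{MAIN}
Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] Every separable $2$-smooth Banach space has {\rm(AC)}.
\item[(b)] A Banach space $E$ is $2$-smooth if and only if every separable closed subspace of $L^2(0,1;E)$ has {\rm(AC)}.
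\item[(c)] Let $X$ be separable and carry a compact semigroup. Assume that $X$ is isomorphic to a super-reflexive Banach function space on $(0,1)$, or to $L^2(0,1;E)$ for some Banach space $E$. Then $X$ has {\rm(AC)} if and only if $X$ is $2$-smooth.
\end{itemize}
\end{theorem}

\subsection{Novelty and Idea of the Proof}

If $X$ is $2$-smooth, then $X^*$ has martingale cotype $2$. In the pairing $\langle AP*Hf,v^*\rangle$, both $f$ and $v^*$ take values in $X^*$. Their Haar expansions are therefore both square summable, and the pairing can be estimated one scale at a time. When $X$ is also UMD, this regularity can be deduced from the multiplier theorem of \cite{We} and the observation of Arendt and Bu \cite{AB} that bounded operator families from cotype $2$ to type $2$ are $R$-bounded. We do not use UMD. The use of martingale cotype in square function estimates goes back to Xu \cite{Xu}.

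For the converse we couple an arbitrary compact semigroup with a diagonal one on a Hilbert space. Triangular couplings with a Hilbertian sequence are an idea of \cite{KL}. Our construction has three further ingredients.
\begin{itemize}
\item The coupling applies prescribed contractions $V_k$ on separated frequency bands. Weak convergence to zero replaces the basis used in \cite{KL}.
\item A Paley--Walsh martingale in $E$ is spread over a tree in $L^2(0,1;E)$, with an independent sign at each node. This turns it into the transform of a Hilbert space valued martingale, and so detects martingale type rather than Rademacher type.
\item One coordinate of the state serves as a clock. This makes the potential independent of time.
\end{itemize}

\subsection{Some basic results about Controllability}

In this subsection $X$ is any separable Banach space, and (T$'$), (H), (F1)--(F3) hold. For $q\in C(I,X)$ put
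\[
\Phi_q(v)=\int_IF^0(t,q(t);v(t))\,dt,\qquad v\in L^{r'}(I,X).
\]
The integrand is measurable, because by separability the upper limit defining $F^0$ can be taken over a countable set. The functional $\Phi_q$ is sublinear, and $|\Phi_q(v)|\le\int_I\eta\norm v$. Testing with indicator functions multiplied by vectors from a countable dense set, we see that
\begin{equation}\label{sel}
f\in S_F(q)\iff \int_I\langle f,v\rangle\le\Phi_q(v)\quad\text{for all }v\in L^{r'}(I,X).
\end{equation}
Hence $S_F(q)$ is convex, and it is nonempty by the Hahn--Banach theorem. If $q_n\to q$ uniformly and $f_n\in S_F(q_n)$ converges weak$^*$ to $f$, then $f\in S_F(q)$ by \eqref{sel} and Fatou's lemma.

\begin{lemma}\label{ISMILD}
Every solution of \eqref{HV} is a mild solution of \eqref{INC}.
\end{lemma}

\begin{proof}
Put $h=\D q-Aq-Bu$. This function is measurable, since $Aq$ is the a.e.\ limit of its Yosida approximations. The inequality says that $\langle h(t),v^*\rangle\le F^0(t,q(t);H^*v^*)$. Hence $\norm{h(t)}\le\norm H\eta(t)$, and so $Aq\in L^1(I,X)$.

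For simple functions $v^*:I\to X^*$, the linear functional $H^*v^*\mapsto\int_I\langle h,v^*\rangle$ is well defined and dominated by $\Phi_q$. A Hahn--Banach extension gives $f\in S_F(q)$ with $Hf=h$. With $g=Hf+Bu$ we have $q=x_0+J^\alpha(Aq+g)$. By \eqref{ident},
\[
1*q=S*(q-J^\alpha Aq)=S*(x_0+J^\alpha g)=1*(Sx_0+P*g).
\]
Differentiation completes the proof.
\end{proof}

\begin{lemma}\label{CRIT}
Let $0\le b<a$. The following are equivalent.
\begin{itemize}
\item[(i)] Hypothesis {\rm(U)} holds.
\item[(ii)] The states $\int_b^aP(a-s)Bu(s)\,ds$, $u\in C_c^\infty((b,a),U)$, are dense in $X$.
\item[(iii)] If $v^*\in X^*$ and $v^*(z-A)^{-1}B=0$ for all large real $z$, then $v^*=0$.
\end{itemize}
\end{lemma}

\begin{proof}
A functional $v^*$ annihilates the states in (i) exactly when $v^*P(t)B=0$ on $(0,a)$. It annihilates those in (ii) exactly when this holds on $(0,a-b)$. By analyticity, both conditions mean that $v^*P(t)B=0$ on $(0,\infty)$. Now take Laplace transforms and apply the Hahn--Banach theorem.
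\end{proof}

The next proof combines the fixed point argument on selections from \cite{KDP} with the method of steering only near the final time, as in \cite{BG}.

\begin{proposition}\label{MILD}
For all $x_0$ and $u$, problem \eqref{INC} has a mild solution. If {\rm(U)} holds, then for each $x_0$ the final states of the mild solutions are dense in $X$.
\end{proposition}

\begin{proof}
\textbf{(STEP-I)} Let $0\le b<a$ and $u\in L^r(I,U)$. We show that a mild solution on $[0,b]$, with selection $f_0$, extends to $I$. The case $b=0$ gives existence. The set
\[
Q=\{f:\ \norm{f(t)}\le\eta(t)\text{ a.e. on }I,\ f=f_0\text{ a.e. on }[0,b]\}
\]
is convex, weak$^*$ compact and metrizable. Put $q_f=Sx_0+P*(Hf+Bu)$.

Since $r>1/\alpha$, the kernel $P$ is a limit in $L^{r'}(I,\cL(X))$ of step functions whose values are compact operators. By the Arzel\`a--Ascoli theorem, $\{q_f:f\in Q\}$ is relatively compact in $C(I,X)$. By (H), each map $f\mapsto\langle q_f(t),v^*\rangle$ is weak$^*$ continuous. Hence $f\mapsto q_f$ is continuous from $Q$ to $C(I,X)$.

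The multimap $f\mapsto S_F(q_f)\cap Q$ therefore has a closed graph. Its values are convex, and they are nonempty because $q_f$ equals the given solution on $[0,b]$. Glicksberg's theorem \cite{Gl} gives a fixed point.

\textbf{(STEP-II)} Let $z\in X$ and $\varepsilon>0$. Choose $b<a$ such that $\norm H\int_b^a\norm{P(a-s)}\eta(s)\,ds<\varepsilon$. Take a mild solution on $[0,b]$ for the zero control, with selection $f_0$. By Lemma \ref{CRIT}, there is $u\in C_c^\infty((b,a),U)$ with
\[
\Big\|S(a)x_0+\int_0^bP(a-s)Hf_0(s)\,ds+\int_b^aP(a-s)Bu(s)\,ds-z\Big\|<\varepsilon .
\]
Extend the solution to $I$ with this control. Then $\norm{q(a)-z}<2\varepsilon$.
\end{proof}

\subsection{Approximate Controllability in 2-smooth spaces}

\begin{lemma}\label{REG}
Let $X$ be $2$-smooth, and let $A$ generate a strongly continuous semigroup on $X$. Let $Y$ be $2$-uniformly convex and $V\in\cL(Y,X)$. Then $S*Vf\in W^{1,r}(I,X)$ for every $f\in L^r(I,Y)$.
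\end{lemma}

\begin{proof}
Choose $\varphi\in C_c^\infty(\frac12,2)$ and an integer $i_0$ such that $\sum_{i\ge i_0}\varphi(2^it)=1$ on $(0,a]$. Put $S_i(t)=\varphi(2^it)S(t)$ and $K_i=S_i'$, both extended by zero to $\R$. By \eqref{bounds},
\[
\operatorname{supp}K_i\subset[2^{-i-1},2^{-i+1}],\qquad \int K_i=0,\qquad \norm{K_i(t)}\le C2^i,\qquad \norm{K_i'(t)}\le C4^i .
\]

Let $f\in L^2(\R,Y)$ and $g\in L^2(\R,X^*)$. Write $f=\sum_{k\in\mathbb Z}f_k$, where $f_k$ is the part of the Haar expansion that belongs to the dyadic intervals of length $2^{-k}$. Write $g=\sum_lg_l$ in the same way. Both $Y$ and $X^*$ are $2$-uniformly convex. Applying Theorem \ref{PIS} on large dyadic intervals, we get
\begin{equation}\label{cot}
\sum_k\norm{f_k}_2^2\le C\norm f_2^2,\qquad \sum_l\norm{g_l}_2^2\le C\norm g_2^2 .
\end{equation}

The function $f_k$ has mean zero on each dyadic interval of length $2^{-k}$. It therefore has a primitive of $L^2$ norm at most $2^{-k}\norm{f_k}_2$. Integration by parts gives $\norm{K_i*Vf_k}_2\le C2^{i-k}\norm{f_k}_2$.

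Also, $f_k$ is constant on the dyadic intervals of length $2^{-k-1}$, so that
\[
\norm{f_k(\cdot-s)-f_k}_2\le C(2^k|s|)^{1/2}\norm{f_k}_2 .
\]
Since $\int K_i=0$, this gives $\norm{K_i*Vf_k}_2\le C2^{(k-i)/2}\norm{f_k}_2$. Together, the two estimates yield
\[
\norm{K_i*Vf_k}_2\le C2^{-|i-k|/2}\norm{f_k}_2 .
\]
The same argument applies to the kernel $K_i(-t)^*$ acting on $g_l$. We take the geometric mean of the two resulting bounds for the pairing:
\[
|\langle K_i*Vf_k,g_l\rangle|\le C\,2^{-|i-k|/4}\,2^{-|i-l|/4}\norm{f_k}_2\norm{g_l}_2 .
\]
Sum over $k$ and $l$, and then over $i$. The Cauchy--Schwarz inequality, Young's inequality on $\mathbb Z$ and \eqref{cot} give
\[
\sum_{i\ge i_0}|\langle K_i*Vf,g\rangle|\le C\norm f_2\norm g_2 .
\]

Thus convolution with $K^{[n]}V$, where $K^{[n]}=\sum_{i_0\le i\le n}K_i$, is bounded from $L^2(\R,Y)$ to $L^2(\R,X)$, uniformly in $n$. Moreover, $\|(K^{[n]})'(t)\|\le Ct^{-2}$ uniformly in $n$. By the vector-valued Calder\'on--Zygmund theorem \cite{BCP}, these convolutions are uniformly bounded from $L^r(\R,Y)$ to $L^r(\R,X)$.

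Finally, let $f\in L^r(I,Y)$. The functions $\sum_{i_0\le i\le n}S_i*Vf$ converge to $S*Vf$ in $L^r(I,X)$. Their derivatives are bounded in the reflexive space $L^r(I,X)$. This proves the lemma.
\end{proof}

\begin{theorem}\label{POS}
Let $X$ be separable and $2$-smooth, and assume {\rm(T$'$)} and {\rm(F1)--(F3)}. For all $x_0$ and $u$, problem \eqref{HV} has a solution, and its solutions are exactly the mild solutions of \eqref{INC}. If {\rm(U)} holds, then \eqref{HV} is approximately controllable.
\end{theorem}

\begin{proof}
By Lemma \ref{ISMILD} and Proposition \ref{MILD}, it suffices to show that every mild solution $q=Sx_0+P*g$, where $g=Hf+Bu$, solves \eqref{HV}. The space $X$ is reflexive, so $f\in L^r(I,X^*)$. Apply Lemma \ref{REG} with $Y=X^*$, $V=H$, and then with $Y=U$, $V=B$. This gives $S*g\in W^{1,r}(I,X)$. By \eqref{ident},
\[
J^{1-\alpha}(q-x_0)=1*ASx_0+S*g,\qquad A\int_0^t(P*g)(s)\,ds=(S*g)(t)-\int_0^tg(s)\,ds .
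\]
The first identity and \eqref{bounds} show that $\D q=ASx_0+(S*g)'\in L^1(I,X)$. Differentiate the second identity and use that $A$ is closed. We find that $(P*g)(t)\in D(A)$ and $A(P*g)=(S*g)'-g$ for a.e.\ $t$. Hence $\D q=Aq+Hf+Bu$ a.e. Since
\[
\langle Hf(t),v^*\rangle=\langle f(t),H^*v^*\rangle\le F^0(t,q(t);H^*v^*),
\]
the inequality \eqref{HV} follows.
\end{proof}

\subsection{Necessity of 2-smoothness}

The following definition isolates what the construction needs. The Appendix derives it from the failure of $2$-smoothness.

\begin{definition}\label{DEFD}
A Banach space $X$ has \emph{property} (D) if it contains a complemented copy of $\ell^2$ and there exist
\begin{itemize}
\item nonzero finite-dimensional Hilbert spaces $\cH_k$, $k\ge1$;
\item maps $\gamma_k:\{\pm1\}^{k-1}\to\cH_k$ such that the numbers $a_k=\max|\gamma_k|$ satisfy $\sum_ka_k^2\le1$;
\item linear contractions $V_{m_1\dots m_k}:\cH_k\to X$, indexed by integers $1\le m_1<\dots<m_k$,
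\end{itemize}
with the following two properties.
\begin{itemize}
\item[(D1)] For fixed $m_1,\dots,m_{k-1}$ and $h\in\cH_k$, we have $V_{m_1\dots m_k}h\to0$ weakly as $m_k\to\infty$.
\item[(D2)] For every increasing sequence $(m_k)$ and almost every sequence of signs $(\epsilon_k)$,
\[
\sup_n\Big\|\sum_{k\le n}\epsilon_kV_{m_1\dots m_k}\gamma_k(\epsilon_1,\dots,\epsilon_{k-1})\Big\|=\infty .
\]
\end{itemize}
\end{definition}

\begin{theorem}\label{NEG}
Let $X$ be separable, have property {\rm(D)} and carry a compact semigroup. Let $\kappa>0$. Then there are $A$, $B$, $H$ satisfying {\rm(T), (U), (H)}, a time-independent potential $F\in C^1(X)$ with $\norm{F'}\le\kappa$, and a closed hyperplane $X_0\subset X$, such that the following holds for $x_0=0$.
\begin{itemize}
\item[(a)] Problem \eqref{INC} has exactly one mild solution for each control, and the final states of these solutions are dense in $X$.
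\item[(b)] Every mild solution with $q(t)\in D(A)$ for a.e.\ $t$ takes its values in $X_0$.
\end{itemize}
In particular, all solutions of \eqref{HV} with $x_0=0$ stay in $X_0$, and $X$ does not have {\rm(AC)}.
\end{theorem}

\begin{proof}
Let $T_0$ be a compact semigroup on $X$, with generator $A_0$ and solution operators $S_0$, $P_0$. After a shift of $A_0$ we may assume that $\norm{T_0(t)}\le M$ for all $t\ge0$. Let $\cH$ be the Hilbert sum of the spaces $\cH_k$, with orthogonal projections $\Pi_k$. Products of spaces carry the sum norm. Put
\[
\Theta_k=\{\theta\in C^2(I):\ \theta(0)=0,\ |\theta|,|\theta'|,|\theta''|\le k\}.
\]
Let $\varrho$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$.

\medskip
\textbf{(STEP-I)} \emph{Choice of the parameters.} Start with $\mu_0=\lambda_0=1$ and $m_0=n_0=0$. For $k\ge1$ we make four choices, in the following order.

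\emph{The operator $V_k$.} Choose $m_k>m_{k-1}$ and a linear map $V_k:\cH_k\to D(A_0^2)$ such that $\norm{V_k-V_{m_1\dots m_k}}\le2^{-k}$ and
\begin{equation}\label{c1}
\begin{gathered}
\sup_{t\ge1/(2\mu_{k-1})}\norm{T_0(t)V_k}\le2^{-k},\qquad
\int_I\norm{P_0(t)V_k}dt\le\frac{2^{-k}}{\lambda_{k-1}},\\
\int_{I\cap[1/k,\infty)}\norm{S_0'(t)V_k}dt\le2^{-k}.
\end{gathered}
\end{equation}
This is possible for the following reason. The operators $T_0(t)$, $P_0(t)$ and $S_0'(t)$ are compact. By (D1), the semigroup law and dominated convergence, the three quantities in \eqref{c1}, computed for $V_{m_1\dots m_k}$, tend to $0$ as $m_k\to\infty$. We then approximate $V_{m_1\dots m_k}$ in norm, using the density of $D(A_0^2)$.

Note that $\norm{V_k}\le2$. The kernel $L_k(t)=S_0'(t)V_k=P_0(t)A_0V_k$ is integrable on $I$.

\emph{The function $G_k$.} The signs $\epsilon_j(s)=\varrho(2^{n_j}s)$, $j<k$, are already defined. Choose smooth $1$-periodic functions $\phi_k:\R\to[-1,1]$ and $\tilde\gamma_k:\R\to\cH_k$, with $\phi_k$ odd and $|\tilde\gamma_k|\le a_k$. We require them to agree with $\varrho$ and with $\gamma_k(\epsilon_1,\dots,\epsilon_{k-1})$, respectively, outside sets of measure $2^{-k}$ per period. Put
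\[
G_k(s)=\phi_k(2^{n_k}s)\,\tilde\gamma_k(s).
\]
Here $n_k>n_{k-1}$ is taken so large that
\begin{equation}\label{c2}
\Big\|\int_0^{1/k}L_k(s)\,G_k(\theta(t-s))\,ds\Big\|\le2^{-k}
\end{equation}
whenever $\theta\in\Theta_k$, $[t-\frac1k,t]\subset I$ and $|\theta'|\ge\frac1k$ on $[t-\frac1k,t]$.

To see that this is possible, let $\Gamma(s)=\int_0^sG_k$. As $n_k\to\infty$, $\Gamma$ tends to $0$ uniformly on $[-k,k]$, because $\phi_k$ has mean zero. We have
\[
G_k(\theta(t-s))=-\frac1{\theta'(t-s)}\,\frac d{ds}\Gamma(\theta(t-s)).
\]
If $L_k$ is replaced by a $C^1$ kernel, integration by parts shows that the integral in \eqref{c2} tends to $0$ uniformly in $\theta$ and $t$. Since $|G_k|\le1$, approximation in $L^1$ gives the same conclusion for $L_k$.

\emph{The number $\mu_k$.} Since $G_k(0)=0$, the functions $G_k\circ\theta$ with $\theta\in\Theta_k$, extended by zero to $t<0$, are uniformly bounded and uniformly Lipschitz. The kernels $p_\mu$ form an approximate identity. So we can choose $\mu_k\ge2^k\max\{\mu_{k-1},\lambda_{k-1}\}$ such that
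\begin{equation}\label{c3}
\sup_I\big|p_{\mu_k}*(G_k\circ\theta)-G_k\circ\theta\big|\le\frac{2^{-k}}{1+\norm{L_k}_{L^1(I)}}\qquad\text{for all }\theta\in\Theta_k .
\end{equation}

\emph{The number $\lambda_k$.} On $D(A_0)\times\cH_k$ define
\[
\mathcal A_k(y,h)=(A_0y+\mu_kV_kh,\,-\mu_kh).
\]
For $g\in C(I,\cH_k)$ put
\[
\tilde g=p_{\mu_k}*g,\qquad q_k[g]=(P_0*V_k\tilde g,\ \tilde g/\mu_k).
\]
Taking Laplace transforms shows that $q_k[g]$ is the mild solution for the generator $\mathcal A_k$, the forcing $(0,g)$ and the initial value $0$. We have
\begin{equation}\label{qk}
\mathcal A_kq_k[g]=(V_k\tilde g+L_k*\tilde g,\,-\tilde g),\qquad
\norm{q_k[g]}_\infty\le\frac{2^{1-k}}{\lambda_{k-1}}\norm g_\infty .
\end{equation}
Since $V_k$ maps into $D(A_0^2)$, there is a constant $C_k$ such that $\norm{\mathcal A_k^2q_k[g]}_\infty\le C_k\norm g_\infty$. We set $\lambda_k=\lambda_{k-1}+C_k$. This completes the induction.

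The signs $\epsilon_k(s)=\varrho(2^{n_k}s)$ are independent on each unit interval. By the Borel--Cantelli lemma, for a.e.\ $s$ we have $G_k(s)=\epsilon_k(s)\gamma_k(\epsilon_1(s),\dots,\epsilon_{k-1}(s))$ for all large $k$. Hence (D2) gives a null set $\mathcal N\subset\R$ such that
\begin{equation}\label{div}
\sup_n\Big\|\sum_{k\le n}V_kG_k(s)\Big\|=\infty\qquad\text{for }s\notin\mathcal N .
\end{equation}

\medskip
\textbf{(STEP-II)} \emph{A compact semigroup on $X\oplus\cH$.} Define
\begin{gather*}
R_k(t)=\int_0^tT_0(t-s)V_k\,\mu_ke^{-\mu_ks}\,ds,\\
T_1(t)(y,h)=\Big(T_0(t)y+\sum_kR_k(t)\Pi_kh,\ \sum_ke^{-\mu_kt}\Pi_kh\Big).
\end{gather*}
We always have $\norm{R_k(t)}\le2M\min\{1,\mu_kt\}$. If $\mu_{k-1}t\ge1$, we split the integral at $t/2$ and use \eqref{c1} to get
\[
\norm{R_k(t)}\le2^{-k}+2Me^{-2^{k-1}} .
\]
Fix $t>0$. The indices with $\mu_kt<1$ contribute at most $4M$ to $\sum_k\norm{R_k(t)}$. Those with $\mu_{k-1}t\ge1$ contribute at most $1+2M$. At most one index remains. Therefore
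\[
\sum_k\norm{R_k(t)}\le1+8M .
\]
It follows that $\norm{T_1(t)}\le M_1$ for some constant $M_1$, and that $T_1(t)$ is compact for $t>0$.

On each subspace $X\oplus\cH_1\oplus\dots\oplus\cH_n$, the family $T_1$ is the semigroup generated by a bounded perturbation of $A_0\oplus0$. The union of these subspaces is dense, so $T_1$ is a strongly continuous semigroup. Its generator $A_1$ extends every $\mathcal A_k$.

\medskip
\textbf{(STEP-III)} \emph{The control system.} Fix an integer $N\ge3/\alpha$. Since $X$ contains a complemented copy of $\ell^2$, it is isomorphic to
\[
\mathcal X=(X\oplus\cH)\oplus\cH\oplus\R^N .
\]
It suffices to build the example on $\mathcal X$. Indeed, an isomorphism $\Lambda:\mathcal X\to X$ transports the data to $\Lambda A\Lambda^{-1}$, $\Lambda B$, $\Lambda H\Lambda^*$ and $F\circ\Lambda^{-1}$. We write points of $\mathcal X$ as $(y,h,w,\zeta)$.

Let $A$ be the direct sum of $A_1$, of the operator $-\sum_kk\Pi_k$ on $\cH$, and of the shift $\zeta\mapsto(0,\zeta_1,\dots,\zeta_{N-1})$ on $\R^N$. Then (T) holds. Define
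\[
H(y^*,h^*,w^*,\zeta^*)=(0,w^*,0,0).
\]
This operator satisfies (H).

Choose $0<\rho_k\le2^{-k}$ with $\rho_k\sup|G_k'|\le2^{-k}$. Let $\chi\in C_c^\infty(\R)$ equal $1$ on $[0,1]$, and put $\psi(w)=\chi(|w|^2)w$ for $w\in\cH$. Set
\[
F(y,h,w,\zeta)=\sum_k\rho_k\big\langle G_k(\zeta_N),\,\psi(\Pi_kw/\rho_k)\big\rangle .
\]
The $k$-th term and its derivative in $\zeta_N$ are $O(2^{-k})$. Its gradient in $w$ lies in $\cH_k$ and has norm $O(a_k)$. By orthogonality, the series of gradients converges uniformly. Hence $F$ is $C^1$ with bounded derivative. The $w$-gradient of the $k$-th term equals $G_k(\zeta_N)$ whenever $|\Pi_kw|\le\rho_k$.

Multiplying $F$ by a positive constant only multiplies the functions $g_k$ below by that constant. We may therefore ignore the bound $\kappa$.

Let $B_1:\ell^2\to X\oplus\cH$ be a bounded operator with dense range. Put $U=\ell^2\oplus\cH\oplus\R$, with its Hilbert norm, and
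\[
B(u_1,u_2,u_3)=\Big((1-A_1)^{-1}B_1u_1,\ \ \sum_k2^{-k}\rho_k\Pi_ku_2,\ \ (u_3,0,\dots,0)\Big).
\]
The first two blocks of $B$ have dense range, and $(1,0,\dots,0)$ is cyclic for the shift. So (U) holds by Lemma \ref{CRIT}(iii).

\medskip
\textbf{(STEP-IV)} \emph{The mild solutions.} Let $x_0=0$ and $u\in L^r(I,U)$. The nonlinearity depends only on $(w,\zeta)$ and acts only on the $h$ component. Hence $(w,\zeta)$ is determined by $u$, and it then determines $(y,h)$. The mild solution is thus unique, and Proposition \ref{MILD} gives (a).

Put $\theta=\zeta_N=J^{N\alpha}u_3$. Then $\theta\in C^2(I)$ and $\theta(0)=0$, so $\theta\in\Theta_k$ for all large $k$. Also,
\[
|\Pi_kw(t)|\le C2^{-k}\rho_k\norm u_{L^r}.
\]
The forcing of the $h$ component is therefore a uniformly convergent series $\sum_kg_k$, where
\[
g_k\in C(I,\cH_k),\qquad \norm{g_k}_\infty\le C,\qquad g_k=G_k\circ\theta\ \text{ for all large }k .
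\]
The control $u_1$ contributes to $(y,h)$ a term with values in $D(A_1)$. The remaining part of $(y,h)$ is
\[
z(t)=\sum_kq_k(t),\qquad q_k=q_k[g_k].
\]
Consequently, $q(t)\in D(A)$ implies $z(t)\in D(A_1)$.

\medskip
\textbf{(STEP-V)} \emph{Proof of} (b). Let $t\in(0,a)$ be such that $\theta'(t)\ne0$ and $z(t)\in D(A_1)$. We show that $\theta(t)\in\mathcal N$.

Put $\Delta_n=\lambda_n(T_1(1/\lambda_n)-\Id)$. The sequence $\Delta_nz(t)$ is bounded. By \eqref{qk},
\[
\Big\|\Delta_n\sum_{k>n}q_k(t)\Big\|\le C\lambda_n\sum_{k>n}\frac{2^{-k}}{\lambda_{k-1}}\le C .
\]
By Taylor's formula and the choice of $\lambda_n$,
\[
\Big\|(\Delta_n-A_1)\sum_{k\le n}q_k(t)\Big\|\le\frac{M_1}{\lambda_n}\sum_{k\le n}C_k\norm{g_k}_\infty\le C .
\]
Hence the sums $\sum_{k\le n}A_1q_k(t)$ are bounded.

For large $k$ we have $g_k=G_k\circ\theta$, $\theta\in\Theta_k$, and $|\theta'|\ge1/k$ on $[t-\frac1k,t]\subset I$. For such $k$, \eqref{c2} and the last bound in \eqref{c1} give $\norm{(L_k*g_k)(t)}\le2\cdot2^{-k}$. Together with \eqref{c3}, this yields
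\[
\norm{V_k\tilde g_k(t)+(L_k*\tilde g_k)(t)-V_kG_k(\theta(t))}\le5\cdot2^{-k}.
\]
By \eqref{qk}, the first two terms on the left form the $X$ component of $A_1q_k(t)$. So the sums $\sum_{k\le n}V_kG_k(\theta(t))$ are bounded, and \eqref{div} shows that $\theta(t)\in\mathcal N$.

Now suppose that $q(t)\in D(A)$ for a.e.\ $t$. If $\theta$ were not identically zero, there would be an open interval on which $\theta'\neq0$. On this interval $\theta$ is a diffeomorphism, and we have shown that it maps almost every point into the null set $\mathcal N$. This is impossible. Hence $\theta=0$, which proves (b) with $X_0=\{\zeta_N=0\}$. The last assertion of the theorem follows from Lemma \ref{ISMILD}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Part (a) is contained in Theorem \ref{POS}. If $E$ is $2$-smooth, then so are $L^2(0,1;E)$ and its closed subspaces, by Theorem \ref{PIS} and Fubini's theorem. Thus (a) gives one implication in each of (b) and (c). The converse implications follow from Theorem \ref{NEG} and Lemmas \ref{BOCH} and \ref{LAT}.
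\end{proof}

\begin{remark}
If the potential may depend on time, the inequality can lose all its solutions. On $X\oplus\cH$ take
\[
A=A_1,\qquad B=(1-A_1)^{-1}B_1,\qquad H(y^*,h^*)=(0,h^*),\qquad F(t,y,h)=\Big\langle\sum_kG_k(t),h\Big\rangle .
\]
This $H$ is symmetric and nonnegative. We have $S(t)x_0\in D(A)$ for $t>0$, so STEP-V with $\theta(t)=t$ shows that $q(t)\notin D(A)$ for a.e.\ $t$. This holds for every control and every initial state.
\end{remark}

\begin{remark}
Theorem \ref{POS} is special to $\alpha<1$. For $\alpha=1$, consider complex $\ell^2$ as a real Hilbert space, and take $A=\operatorname{diag}(-n+ie^{n^2})$, $B=A^{-1}$, $F=0$ and $x_0=(1/n)$. The semigroup is compact and (U) holds, but no trajectory ever enters $D(A)$.
\end{remark}

\begin{remark}
Theorem \ref{NEG} does not contradict the results of \cite{KDP} on mild solutions, nor does it say that a particular generator such as the Laplacian fails on $L^p$. We do not know whether Theorem \ref{MAIN}(c) extends to every separable space that carries a compact semigroup. If $X$ carries none, then (AC) holds vacuously.
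\end{remark}

\section{Application}

We first apply Theorem \ref{MAIN} to some classical spaces. Every space with a Schauder basis carries a compact semigroup (see the Appendix).
\begin{itemize}
\item[(1)] For $1<p<\infty$, the space $L^p(0,1)$ has (AC) if and only if $p\ge2$. The same holds for $W^{m,p}(0,1)$, which is isomorphic to $L^p(0,1)$.
\item[(2)] For $2<s<\infty$, the Lorentz space $L^{2,s}(0,1)$ is super-reflexive and has every type $p<2$, but not type $2$ \cite{Cr}. It fails (AC).
\item[(3)] James \cite{Ja} constructed a nonreflexive space $E$ of type $2$. Such a space is not $2$-smooth. Hence some separable closed subspace of $L^2(0,1;E)$ fails (AC), although it has type $2$.
\end{itemize}

Next we consider a transport problem with memory and a single scalar control. Let $0<\ell<1$ and $2\le p<\infty$. For $t\in I$ and $\xi\in(0,1)$, the system is
\begin{equation}\label{EX}
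\begin{cases}
\D y(t,\xi)+\partial_\xi y(t,\xi)=\mathbf 1_{(0,\ell)}(\xi)\,u(t)+\displaystyle\int_0^1L(\xi,\omega)f(t,\omega)\,d\omega,\\[1mm]
f(t,\xi)\in\partial j(t,\xi,y(t,\xi)),\qquad y(t,0)=0,\qquad y(0,\cdot)=x_0 .
\end{cases}
\end{equation}
The kernel $L$ is bounded and measurable. The function $j$ is measurable, vanishes when its last variable is zero, and is Lipschitz in that variable with constant $\eta(t)$, where $\eta\in L^r(I)$.

Take $X=L^p(0,1)$ and $U=\R$, and let $Ax=-x'$ with $D(A)=\{x\in W^{1,p}(0,1):x(0)=0\}$. Let $Bu=u\mathbf 1_{(0,\ell)}$, let $H$ be the integral operator with kernel $L$, and put
\[
F(t,x)=\int_0^1j(t,\xi,x(\xi))\,d\xi .
\]
Then (F1)--(F3) hold. Each $f\in\partial F(t,x)$ satisfies $f(\xi)\in\partial j(t,\xi,x(\xi))$ a.e.\ \cite[Section 2.7]{Cl}. The translation semigroup is neither analytic nor compact for small times, but (T$'$) holds.

To verify (U), let $v^*\in L^{p'}(0,1)$ satisfy the condition in Lemma \ref{CRIT}(iii), and extend it by zero to $(1,\infty)$. Uniqueness of the Laplace transform gives $\int_t^{t+\ell}v^*=0$ for all $t\ge0$. Hence $v^*$ is $\ell$-periodic, and so $v^*=0$.

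By Theorem \ref{POS}, system \eqref{EX} is approximately controllable in $L^p(0,1)$ for every $0<\alpha<1$. The controlled states belong to $W^{1,p}(0,1)$ for a.e.\ $t$ and satisfy the equation almost everywhere.

\section{Appendix}

A Banach space is \emph{$2$-smooth} if it has an equivalent norm whose modulus of smoothness is at most $Ct^2$. It is \emph{$2$-uniformly convex} if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^2$. Both kinds of spaces are super-reflexive, and $X$ is $2$-smooth if and only if $X^*$ is $2$-uniformly convex.

Let $\xi_1,\xi_2,\dots$ be independent random signs. A space $E$ has \emph{type} $2$ with constant $\tau$ if $\E\|\sum_k\xi_kx_k\|^2\le\tau^2\sum_k\norm{x_k}^2$ for all finite sequences $(x_k)$ in $E$. \emph{Paley--Walsh differences} are martingale differences of the form $\xi_kv_k(\xi_1,\dots,\xi_{k-1})$.

\begin{theorem}[Pisier \cite{Pi,Pi2}]\label{PIS}
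A Banach space $E$ is $2$-smooth if and only if there is $C$ such that
\[
\E\Big\|\sum_kd_k\Big\|^2\le C\sum_k\E\norm{d_k}^2
\]
for all finite sequences of $E$-valued Paley--Walsh differences. If $Y$ is $2$-uniformly convex, then there is $C$ such that $\sum_k\E\norm{d_k}^2\le C\,\E\|\sum_kd_k\|^2$ for all finite sequences of $Y$-valued martingale differences.
\end{theorem}

Suppose that $Q_0=0,Q_1,Q_2,\dots$ are projections of finite rank such that $Q_nQ_m=Q_{\min\{n,m\}}$ and $Q_n\to\Id$ strongly. Then
\begin{equation}\label{FDD}
T(t)=\sum_{n\ge1}e^{-nt}(Q_n-Q_{n-1})=(1-e^{-t})\sum_{n\ge1}e^{-nt}Q_n,\qquad t>0,
\end{equation}
is a compact strongly continuous semigroup. This applies to every space with a Schauder basis.

\begin{lemma}\label{BOCH}
Let $E$ be a Banach space that is not $2$-smooth. Then $L^2(0,1;E)$ has property {\rm(D)}. It also has a separable closed subspace that has {\rm(D)} and carries a compact semigroup.
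\end{lemma}

\begin{proof}
Let $(r_n)$ be the Rademacher functions. Choose $e_0\in E$ and $e_0^*\in E^*$ with $\langle e_0^*,e_0\rangle=1$. The map
\[
f\mapsto\sum_n\Big(\int_0^1r_n\langle e_0^*,f\rangle\Big)r_ne_0
\]
is a bounded projection of $L^2(0,1;E)$ onto a copy of $\ell^2$. To find the other objects in Definition \ref{DEFD}, we distinguish two cases.

\emph{Case 1: $E$ does not have type $2$.} By concatenating finite sequences, we find nonzero $x_k\in E$ such that $\sum\norm{x_k}^2\le1$ and $\sup_n\E\|\sum_{k\le n}\xi_kx_k\|^2=\infty$. Take
\[
\cH_k=\R,\qquad \gamma_k=\norm{x_k},\qquad V_{m_1\dots m_k}1=r_{m_k}x_k/\norm{x_k}.
\]
Then (D1) is clear. Condition (D2) holds for every choice of signs, since the functions $\epsilon_kr_{m_k}$ are independent signs.

\emph{Case 2: $E$ has type $2$ with constant $\tau$.} By Theorem \ref{PIS} and concatenation, there are maps $v_k:\{\pm1\}^{k-1}\to E$ and numbers $a_k>0$ such that
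\[
a_k^2\ge\tau^2\,\E\norm{v_k}^2,\qquad \sum_ka_k^2\le1,\qquad
\sup_n\E\Big\|\sum_{k\le n}\xi_kv_k(\xi_1,\dots,\xi_{k-1})\Big\|^2=\infty .
\]
Relabel the Rademacher functions as $r_{m,\sigma}$. Here $m\ge1$, the index $\sigma$ runs over the words in $\pm1$ of length less than $m$, and functions with smaller $m$ come first. Write $\sigma|j$ for the first $j$ letters of $\sigma$. For $m_1<\dots<m_k$ and $\sigma\in\{\pm1\}^{k-1}$, define
\[
x_\sigma=r_{m_k,\sigma}\;v_k\big(\sigma_1r_{m_1,\sigma|0},\ \sigma_2r_{m_2,\sigma|1},\ \dots,\ \sigma_{k-1}r_{m_{k-1},\sigma|k-2}\big)\in L^2(0,1;E).
\]
Let $\cH_k$ have the orthonormal basis $(e_\sigma)_{\sigma\in\{\pm1\}^{k-1}}$, and put
\[
\gamma_k(\sigma)=a_ke_\sigma,\qquad V_{m_1\dots m_k}e_\sigma=x_\sigma/a_k .
\]

The signs $r_{m_k,\sigma}$ are independent of each other and of all the arguments of $v_k$. We condition on those arguments and use type $2$:
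\[
\Big\|\sum_\sigma c_\sigma x_\sigma\Big\|_{L^2}^2\le\tau^2\,\E\norm{v_k}^2\sum_\sigma c_\sigma^2 .
\]
Thus $V_{m_1\dots m_k}$ is a contraction. As $m_k\to\infty$, the vector $x_\sigma$ is a fixed simple function multiplied by a Rademacher function whose index tends to infinity. This gives (D1).

For a fixed sequence of signs $\epsilon$, the functions $\xi_k=\epsilon_kr_{m_k,\epsilon|k-1}$ are independent signs on $(0,1)$, and
\[
\sum_{k\le n}\epsilon_kV_{m_1\dots m_k}\gamma_k(\epsilon_1,\dots,\epsilon_{k-1})=\sum_{k\le n}\xi_kv_k(\xi_1,\dots,\xi_{k-1}).
\]
So (D2) holds for every $\epsilon$.

\emph{The subspace.} Let $E_n$ be the span of $e_0$ and of the vectors $x_k$, $k\le n$, in Case 1. In Case 2, let it be the span of $e_0$ and of the values of $v_k$, $k\le n$. Let $X$ be the closed span of all functions $r_n\,\phi(r_1,\dots,r_{n-1})$, where $n\ge1$ and $\phi$ takes values in $E_n$.

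The space $X$ is separable. It contains the complemented copy of $\ell^2$ and the ranges of all the maps $V_{m_1\dots m_k}$, so it has (D). The conditional expectations with respect to $r_1,\dots,r_n$ restrict to projections of finite rank on $X$, and \eqref{FDD} applies.
\end{proof}

Banach function spaces are understood as K\"othe function spaces \cite[Definition 1.b.17]{LT}. The dual of a reflexive Banach function space is its K\"othe dual.

\begin{lemma}\label{LAT}
A super-reflexive Banach function space $X$ on $(0,1)$ that is not $2$-smooth has property {\rm(D)}.
\end{lemma}

\begin{proof}
Both $X$ and $X^*$ have type greater than $1$. By Nikishin's theorem \cite[III.H]{Wo}, a continuous operator from a space of type $p$ into $L^0(0,1)$ is bounded into weak $L^p$ after the removal of a set of arbitrarily small measure. So there are $s\in(1,2)$ and a set $D$ of positive measure such that restriction to $D$ maps both $X$ and $X^*$ boundedly into $L^s(D)$. By duality, $L^{s'}(D)$ embeds continuously in $X$. Khintchine's inequality now shows that a sequence of independent signs on $D$ spans a complemented copy of $\ell^2$ in $X$.

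A super-reflexive lattice is $q$-concave for some finite $q$. If it also satisfies
\[
\Big\|\Big(\sum_k|x_k|^2\Big)^{1/2}\Big\|\le C\Big(\sum_k\norm{x_k}^2\Big)^{1/2}
\]
for all finite sequences, then it is $2$-smooth \cite[Section 1.f]{LT}. Hence this inequality fails in $X$. By concatenation, there are nonzero $x_k\in X$ such that
\[
\sum_k\norm{x_k}^2\le1,\qquad \sup_n\Big\|\Big(\sum_{k\le n}|x_k|^2\Big)^{1/2}\Big\|=\infty .
\]
Take $\cH_k=\R$, $\gamma_k=\norm{x_k}$ and $V_{m_1\dots m_k}1=r_{m_k}x_k/\norm{x_k}$. Condition (D1) holds because $\int r_mx_kx^*\to0$ for every $x^*\in X^*$.

Applying Khintchine's inequality pointwise, with the expectation taken over $\epsilon$, we obtain
\[
\E\Big\|\sum_{k\le n}\epsilon_kr_{m_k}x_k\Big\|\ge\Big\|\,\E\Big|\sum_{k\le n}\epsilon_kr_{m_k}x_k\Big|\,\Big\|\ge c\,\Big\|\Big(\sum_{k\le n}|x_k|^2\Big)^{1/2}\Big\|\longrightarrow\infty .
\]
If the partial sums of a Rademacher series are bounded with positive probability, then they are bounded almost surely and their supremum is integrable \cite[Chapter 2]{Ka}. This proves (D2).
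\end{proof}

\end{document}
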